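# On the optimality of distance covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted $L_2$ distance between a joint characteristic function and the product of its marginals yields a permutation test of independence. We compare fixed weight functions by the Bahadur slope, in its variational form, that they guarantee when the units of measurement and the coordinate axes are unknown. For every weight satisfying a mild integrability condition, one distance covariance, with suitable powers of the two Euclidean distances, meets this guarantee at all alternatives with finite second moments. These distance covariances are exactly the undominated members of the class. Suppose instead that the units are known within a factor $L$. For weakly dependent contingency tables with given margins, one distance covariance still meets the guarantee up to a loss of efficiency $O(1/\log L)$, and in general this order cannot be improved.

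## 1. Introduction

Distance covariance (Székely et al., 2007; Székely and Rizzo, 2009) measures the dependence between $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ by integrating $|f_{X,Y}-f_Xf_Y|^2$ against a weight function, where $f$ denotes a characteristic function. Other positive weights also characterize independence. Examples include the Hilbert–Schmidt independence criterion with Gaussian or Laplace kernels (see Sejdinovic et al., 2013). On the choice of weight see Feuerverger (2009).

Székely and Rizzo (2012) showed that rigid motion invariance and scale equivariance determine the weight. Böttcher et al. (2018, Lemma 5.1) extended their theorem to measures and to unequal exponents. The only survivors are the *power weights*, proportional to $|t|^{-p-\alpha}|s|^{-q-\beta}$ with $0<\alpha,\beta<2$.

These theorems impose invariance and do not say whether it has a price. Can a weight that is not invariant give a more efficient test than distance covariance, in whatever units the data happen to be recorded? We show that it cannot, provided the exponents may be chosen and the weight satisfies the integrability condition of Székely and Rizzo with an arbitrarily small power to spare. Given such a weight, a single power weight does at least as well at every alternative with finite second moments as the given weight does in its least favorable units (Theorem 1). For many weights, including the Gaussian and Laplace ones, the classical choice $\alpha=\beta=1$ serves.

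Conversely, no power weight can be improved (Theorem 2). Invariance is therefore a consequence of optimality, and the uniqueness theorem of Székely and Rizzo is recovered from a weaker hypothesis. Theorem 3 treats a bounded range of units, uniformly over all weights, for weakly dependent contingency tables. Throughout, the weight is fixed in advance, so bandwidths selected from the data are not covered.

Earlier optimality results address different questions. Gretton et al. (2012) adapt the kernel to the alternative at hand, Li and Yuan (2019) obtain minimax rates by letting the bandwidth vary with the sample size, and Han and Shen (2021) compare kernels in high dimensions. Our result is closer in spirit to the Hunt–Stein theorem (Lehmann and Romano, 2005, Chapter 8). That theorem averages tests, and the resulting invariant test need not come from any weight. We average the weights themselves.

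Several ideas in the proofs are classical. Exponentials are distinguished elements of translation invariant cones, as in Choquet and Deny (1960), and powers of the distance are mixtures of Gaussian kernels (Schoenberg, 1938). Lemma 2 uses the touching argument of viscosity theory (Crandall et al., 1992) to find an analogue of Pólya peaks (Drasin and Shea, 1972). On Bahadur slopes and their local eigenvalue form see Bahadur (1971), Nikitin (1995) and Baringhaus and Grübel (2026).

## 2. Characteristic function based tests

All laws on $\mathbb R^p\times\mathbb R^q$ are assumed to have finite second moments. The law $P$ of $(X,Y)$ is an *alternative* if $\Delta_P=P-P_X\otimes P_Y\ne0$. The Fourier transform of $\Delta_P$ is $\hat\Delta_P=f_{X,Y}-f_Xf_Y$.

A *weight* is a measurable function $w$, positive almost everywhere, with

$$
\|w\|=\iint\min(1,|t|^2)\min(1,|s|^2)\,w(t,s)\,dt\,ds<\infty. \tag{2.1}
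$$

This is the integrability condition of Székely and Rizzo (2012). Put

$$
D_w(P)=\mathrm{dCov}_w^2(X,Y)=\iint|\hat\Delta_P(t,s)|^2\,w(t,s)\,dt\,ds.
$$

Since $|\hat\Delta_P|$ is even, we assume that $w(-t,-s)=w(t,s)$. No other symmetry and no product structure is assumed. The same integral defines a positive definite quadratic form $D_w(\Delta)$ on finitely supported signed measures $\Delta$ with zero marginals.

For $0\le\delta\le1$, let $\mathcal W_\delta$ be the class of weights with

$$
\iint\min(|t|^\delta,|t|^{2-\delta})\min(|s|^\delta,|s|^{2-\delta})\,w(t,s)\,dt\,ds<\infty. \tag{2.2}
$$

These classes decrease in $\delta$, and $\mathcal W_0$ contains all weights.

A *radial* weight depends only on $|t|$ and $|s|$. Its *kernel* is

$$
\psi_w(|x|,|y|)=\iint(1-\cos\langle t,x\rangle)(1-\cos\langle s,y\rangle)\,w(t,s)\,dt\,ds.
$$

Let $\Delta$ have bounded support and zero marginals. Expanding $|\hat\Delta|^2$ and averaging over $s\mapsto-s$ gives

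$$
D_w(\Delta)=\iint\psi_w(|x-x'|,|y-y'|)\,d\Delta(x,y)\,d\Delta(x',y'). \tag{2.3}
$$

For $\theta=(\alpha,\beta)\in(0,2)^2$ we normalize the power weight $w_\theta$ so that its kernel is $|x|^\alpha|y|^\beta$ (Székely et al., 2007, Lemma 1). In subscripts we write $\theta$ for $w_\theta$.

We need two continuity properties. Suppose that $X,Y,X^*,Y^*$ have $L_2$ norms at most $M$, where $M\ge1$, and that $X-X^*$ and $Y-Y^*$ have $L_2$ norms at most $\varepsilon$. Let $P^*$ be the law of $(X^*,Y^*)$, and put $\rho=\Pr\{(X,Y)\ne(X^*,Y^*)\}^{1/2}$. Since $\hat\Delta_P$ is the bilinear covariance of $e^{i\langle t,X\rangle}-1$ and $e^{i\langle s,Y\rangle}-1$, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
|\hat\Delta_P|&\le\min(2,M|t|)\min(2,M|s|),\\
|\hat\Delta_P-\hat\Delta_{P^*}|&\le\min(2\rho,\varepsilon|t|)\min(2,M|s|)+\min(2,M|t|)\min(2\rho,\varepsilon|s|).
\end{aligned} \tag{2.4}
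$$

By dominated convergence, $|D_w(P)-D_w(P^*)|\to0$ as $\varepsilon\to0$, uniformly for fixed $w$ and $M$. If also $\rho\le\varepsilon$, then

$$
|D_w(P)^{1/2}-D_w(P^*)^{1/2}|\le8M\varepsilon\|w\|^{1/2}. \tag{2.5}
$$

Identify a sample $S=((x_i,y_i))_{i\le n}$ with its empirical law. For a permutation $\pi$, let $S^\pi=((x_i,y_{\pi(i)}))_{i\le n}$. The permutation $p$-value, with ties not counted, is

$$
\mathrm{pv}_w(S)=\frac1{n!}\,\#\{\pi:D_w(S^\pi)>D_w(S)\}.
$$

Let $\Pi(P)$ be the set of laws with the same marginals as $P$, and let $I(Q)$ be the mutual information of $Q$. With $\inf\emptyset=\infty$, define

$$
J(d)=\inf\{I(Q):Q\in\Pi(P),\ D_w(Q)>d\},\qquad b_w(P)=J(D_w(P)). \tag{2.6}
$$

We call $b_w(P)$ the *slope*, omitting the customary factor 2.

A *weak table* is a finitely supported alternative $P$ such that every $Q\in\Pi(P)$ with $I(Q)\le I(P)$ is positive on all cells of $\operatorname{supp}P_X\times\operatorname{supp}P_Y$. For given finitely supported marginals, every alternative close enough to independence is a weak table. At a weak table $\Delta_P$ can be dilated slightly, so the *efficiency* $b_w(P)/I(P)$ is at most 1.

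The next lemma explains (2.6). It is a form of the large deviation principle for permuted samples (compare Trashorras, 2008).

**Lemma 1.** *Let $S_n$ be an i.i.d. sample of size $n$ from an alternative $P$, and put $d=D_w(P)$. Almost surely, every limit point of $-n^{-1}\log\mathrm{pv}_w(S_n)$ lies in $[J(d-),J(d)]$, whether or not ties are counted. If both marginals are nonatomic, or if $P$ is a weak table, the limit exists and equals $b_w(P)$.*

**Proof.** Fix $\eta>0$. Replace $X$ by a finitely valued function of $X$, do the same for $Y$, and denote the effect of this rounding by a star. Take the rounding sufficiently accurate in $L_2$. By (2.4) and the strong law, it then changes $D_w$ by less than $\eta$ on all of $\Pi(P)$ and, almost surely for large $n$, at all $S_n^\pi$. As $\eta$ is arbitrary, this also shows that $D_w(S_n)\to d$ almost surely.

We have $I(Q^*)\le I(Q)$. Conversely, each $R\in\Pi(P^*)$ equals $Q^*$ for some $Q\in\Pi(P)$ with $I(Q)=I(R)$: take $dQ/d(P_X\otimes P_Y)$ constant on cells.

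For uniform $\pi$, the table $(S_n^\pi)^*$ has polynomially many possible values $R$. By the hypergeometric formula and Stirling's formula, each has probability $\exp\{-nI(R)+O(\log n)\}$. Limit points of such tables lie in $\Pi(P^*)$, and every member of $\Pi(P^*)$ is a limit of them.

If $D_w(S_n^\pi)\ge D_w(S_n)$ and $n$ is large, the rounded table has $D_w\ge d-2\eta$. The lower limit in the lemma is therefore at least $J(d-3\eta)$. If $Q\in\Pi(P)$ and $D_w(Q)>d+3\eta$, then tables converging to $Q^*$ eventually force $D_w(S_n^\pi)>D_w(S_n)$. The upper limit is therefore at most $I(Q)$. Letting $\eta\to0$ proves the first assertion.

For the second, we may assume that $J(d-)<\infty$. The set $\Pi(P)$ is weakly compact. On it $I$ is lower semicontinuous, and $D_w$ is continuous by (2.4). Hence some $Q\in\Pi(P)$ has $D_w(Q)\ge d$ and $I(Q)\le J(d-)\le I(P)$.

This $Q$ is not an extreme point of $\Pi(P)$. For a weak table, all its cells are positive. Nonatomic marginals are isomorphic to Lebesgue measure on $[0,1]$, and extreme doubly stochastic measures are singular (Lindenstrauss, 1965), whereas $I(Q)<\infty$.

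Thus $Q$ is the midpoint of a segment in $\Pi(P)$, whose members are at most $2Q$. On this segment $I$ is finite and convex, hence continuous at $Q$, and $D_w$ is strictly convex. There are therefore points arbitrarily near $Q$ with $D_w>d$, and $J(d)\le I(Q)\le J(d-)$. $\square$

## 3. Optimality of the weight function

A *change of units* is a pair $g=(r_1U_1,r_2U_2)$, where $r_1,r_2>0$ and $U_1,U_2$ are orthogonal matrices. These pairs form a group $G$. Write $gP$ for the law of $(r_1U_1X,r_2U_2Y)$. Shifts can be ignored, because they do not affect any $D_w$. The weight

$$
w^g(t,s)=r_1^{-p}r_2^{-q}\,w(U_1t/r_1,U_2s/r_2)
$$

satisfies $D_{w^g}(P)=D_w(gP)$ and $b_{w^g}(P)=b_w(gP)$. The *guaranteed slope* of $w$ is

$$
B_w(P)=\inf_{g\in G}b_w(gP).
$$

For a power weight, $B_\theta=b_\theta$. We say that $v$ *dominates* $w$ if $B_v\ge B_w$ at all alternatives, with strict inequality at some alternative.

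**Theorem 1.** *Let $w\in\mathcal W_\delta$, where $0<\delta\le1$. There is a $\theta\in[\delta,2-\delta]^2$, depending only on $w$, with the following properties.*

*(i) For every alternative $P$, we have $b_\theta(P)\ge B_w(P)$.*

*(ii) For every $n$ and every sample $S$ of size $n$,*

$$
\mathrm{pv}_\theta(S)\le n^4\sup_{g\in G}\mathrm{pv}_w(gS).
$$

*(iii) Unless $w$ is a constant multiple of $w_\theta$, the inequality in (i) is strict at some weak table.*

*If $w\in\mathcal W_\delta$ for all $\delta<1$, one can take $\theta=(1,1)$.*

The class $\bigcap_{\delta<1}\mathcal W_\delta$ contains $w_{(1,1)}$, the weights of the Gaussian and Laplace kernels with any bandwidths, and all finite positive combinations of these. Up to a constant factor, classical distance covariance is thus the unique member of this class with the largest guaranteed slope at every alternative.

**Theorem 2.** *Let $w\in\mathcal W_0$.*

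*(i) If $B_w\ge b_\theta$ at all weak tables, then $w$ is a constant multiple of $w_\theta$. Consequently, the undominated weights in $\bigcup_{\delta>0}\mathcal W_\delta$ are exactly the power weights, and each other weight in this class is dominated by one of them.*

*(ii) If $b_w(gP)=b_w(P)$ for all $g\in G$ and all weak tables $P$, then $w$ is a power weight.*

Equivariance of $D_w$ implies invariance of the slope, so (ii) contains the theorem of Székely and Rizzo (2012).

We prepare the proofs with four lemmas. A *mixture of $w$ over* $G'\subset G$ is a weight $v=\int w^g\,m(dg)$, where $m$ is a finite positive measure on $G'$. If $D_v(Q)>D_v(P)$, then $D_w(gQ)>D_w(gP)$ for some $g\in G'$. Since $I(gQ)=I(Q)$, it follows that

$$
b_v(P)\ge\inf_{g\in G'}b_w(gP). \tag{3.1}
$$

We construct mixtures that are close to a power weight.

Let $N_1,N_2,\xi$ be standard normal in $\mathbb R^p,\mathbb R^q,\mathbb R^2$, and let $U_1,U_2$ be Haar distributed orthogonal matrices, all independent. For $\sigma>0$ and $z\in\mathbb R^2$ put

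$$
Z^0=(\log|N_1|,\log|N_2|),\qquad Z=Z^0+\sigma\xi,\qquad g(z)=(e^{z_1+Z_1}U_1,\ e^{z_2+Z_2}U_2).
$$

Let $\varphi(h)$ be the kernel of the radial weight $Ew^{(U_1,U_2)}$ at $(e^{h_1},e^{h_2})$. Since $|N_1|U_1x$ is distributed as $|x|N_1$, and likewise for the second coordinate,

$$
F(h):=E\varphi(h+Z^0)=\iint\bigl(1-e^{-e^{2h_1}|t|^2/2}\bigr)\bigl(1-e^{-e^{2h_2}|s|^2/2}\bigr)w(t,s)\,dt\,ds. \tag{3.2}
$$

Set $F_\sigma(h)=EF(h+\sigma\xi)$. The inequality $0<ue^{-u}<1-e^{-u}$ for $u>0$ gives

$$
0<\partial_i\log F<2,\qquad0<\partial_i\log F_\sigma<2,\qquad i=1,2. \tag{3.3}
$$

Now define $v_{\sigma,z}=Ew^{g(z)}/F_\sigma(z)$. It is radial, and its kernel satisfies

$$
\psi_{v_{\sigma,z}}(e^{h_1},e^{h_2})=\frac{F_\sigma(z+h)}{F_\sigma(z)}\le e^{2h_1^++2h_2^+}, \tag{3.4}
$$

where $u^+=\max(u,0)$. Since $\min(1,u^2)\le3(1-e^{-u^2/2})$, we also have

$$
\|v_{\sigma,z}\|\le9\,E\psi_{v_{\sigma,z}}(|N_1|,|N_2|)\le9(1+p)(1+q). \tag{3.5}
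$$

**Lemma 2.** *Let $H$ be a $C^2$ function on $\mathbb R^2$ whose Hessian has all eigenvalues at most $\tau$. Suppose that $\log F_\sigma-H$ attains its maximum at $z$, and put $\theta=\nabla H(z)$. Then $\theta\in(0,2)^2$, and for all $h$,*

$$
-\frac{|h|^2}{2\sigma^2}\le\log\frac{F_\sigma(z+h)}{F_\sigma(z)}-\langle\theta,h\rangle\le\frac{\tau|h|^2}2.
$$

**Proof.** At the maximum, $\theta=\nabla\log F_\sigma(z)$, which lies in $(0,2)^2$ by (3.3). The upper bound follows from maximality and Taylor's formula for $H$. For the lower bound, observe that

$$
\log F_\sigma(y)+\frac{|y|^2}{2\sigma^2}=\log\int F(u)\,e^{\langle y,u\rangle/\sigma^2-|u|^2/(2\sigma^2)}\,\frac{du}{2\pi\sigma^2}.
$$

The right side is convex in $y$ by Hölder's inequality, so it lies above its tangent plane at $z$. $\square$

**Lemma 3.** *Let $w\in\mathcal W_\delta$ with $\delta>0$. There are $\theta\in[\delta,2-\delta]^2$ and mixtures $v_k$ of $w$ over $G$ such that $D_{v_k}(Q)\to D_\theta(Q)$ for every law $Q$. If $w\in\mathcal W_\delta$ for all $\delta<1$, one can take $\theta=(1,1)$.*

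**Proof.** We have $1-e^{-u^2/2}\le\min(u^\delta,u^{2-\delta})$ for $u\ge0$. By (2.2) and (3.2),

$$
\log F_\sigma(h)\le C+\sum_{i=1}^2\bigl(h_i+(1-\delta)|h_i|\bigr),
$$

where $C$ does not depend on $h$. For $\sigma\ge1$ take

$$
H(h)=\sum_{i=1}^2\Bigl(h_i+(1-\delta+\sigma^{-1})\sqrt{\sigma^2+h_i^2}\Bigr).
$$

Then $\log F_\sigma-H$ tends to $-\infty$ at infinity, so it attains its maximum at some $z_\sigma$. Lemma 2 applies with $\tau=2/\sigma$. Both coordinates of $\theta_\sigma=\nabla H(z_\sigma)$ lie within $1-\delta+\sigma^{-1}$ of 1.

Along some sequence $\sigma_k\to\infty$, therefore, $\theta_{\sigma_k}\to\theta\in[\delta,2-\delta]^2$. If every $\delta<1$ is available, use $\delta=1-\sigma^{-1}$ to obtain $\theta=(1,1)$.

Put $v_k=v_{\sigma_k,z_{\sigma_k}}$. By Lemma 2 the kernels of $v_k$ converge pointwise to that of $w_\theta$, and by (3.4) they are uniformly bounded on bounded sets. Formula (2.3) gives the assertion when $Q$ has bounded support. For general $Q$, replace $X$ and $Y$ by $X1_{\{|X|\le R\}}$ and $Y1_{\{|Y|\le R\}}$. By (2.5) and (3.5), the error tends to zero as $R\to\infty$, uniformly in $k$. $\square$

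For the converse we work near independence. Let $\mu,\nu$ be laws with finite supports $\mathcal X,\mathcal Y$, each having at least two points. Let $\mathcal E$ be the space of signed measures on $\mathcal X\times\mathcal Y$ with zero marginals. For nonzero $\Delta\in\mathcal E$ put

$$
\chi(\Delta)=\sum_{x,y}\frac{\Delta(x,y)^2}{\mu(x)\nu(y)},\qquad
\lambda_w=\max_{0\ne\Gamma\in\mathcal E}\frac{D_w(\Gamma)}{\chi(\Gamma)},\qquad
e_w(\Delta)=\frac{D_w(\Delta)}{\lambda_w\,\chi(\Delta)}.
$$

**Lemma 4.** *Let $P_\varepsilon=\mu\otimes\nu+\varepsilon\Delta$. As $\varepsilon\to0$, the efficiency $b_w(P_\varepsilon)/I(P_\varepsilon)$ tends to $e_w(\Delta)$, uniformly in $w\in\mathcal W_0$.*

**Proof.** As $\Gamma\to0$ in $\mathcal E$, we have $I(\mu\otimes\nu+\Gamma)=(\frac12+o(1))\chi(\Gamma)$. The infimum of $\chi(\Gamma)$ subject to $D_w(\Gamma)>D_w(\varepsilon\Delta)$ is $\varepsilon^2D_w(\Delta)/\lambda_w$. This is at most $\varepsilon^2\chi(\Delta)$, so for small $\varepsilon$ the nearly minimizing $\Gamma$ give positive tables.

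Also, only laws with $I(Q)\le2I(P_\varepsilon)$ matter in (2.6), and these tend uniformly to $\mu\otimes\nu$. Hence $b_w(P_\varepsilon)=(\frac12+o(1))\varepsilon^2D_w(\Delta)/\lambda_w$, with $o(1)$ uniform in $w$. $\square$

**Lemma 5.** *If $v,w\in\mathcal W_0$ and $b_w\ge b_v$ at all weak tables, then $w$ is a constant multiple of $v$ almost everywhere.*

**Proof.** Fix $\mathcal X,\mathcal Y$, and let $m>0$ be the minimum of $D_w/D_v$ on $\mathcal E\setminus\{0\}$. By Lemma 4, $e_w\ge e_v$. Thus $\lambda_w\le m\lambda_v$ for all strictly positive $\mu,\nu$.

Put $\Sigma_\mu=\operatorname{diag}(\mu)-\mu\mu^T$ and $\Sigma=\Sigma_\mu\otimes\Sigma_\nu$. The range of $\Sigma$ is $\mathcal E$, and for $\Delta\in\mathcal E$ it maps the array $\Delta(x,y)/(\mu(x)\nu(y))$ to $\Delta$. It follows that

$$
\lambda_w=\max_{|u|\le1}D_w(\Sigma^{1/2}u). \tag{3.6}
$$

The right side is continuous in $(\mu,\nu)$ on the closed simplices.

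Let $\mu,\nu$ tend to the uniform laws on two-point sets $\{x,x'\}$ and $\{y,y'\}$. The range of the limiting $\Sigma$ is spanned by

$$
\Gamma=(\delta_x-\delta_{x'})\otimes(\delta_y-\delta_{y'}),
$$

where $\delta_x$ is a point mass. Hence $D_w(\Gamma)\le mD_v(\Gamma)$. The positive semidefinite form $D_w-mD_v$ therefore vanishes at all such $\Gamma$. They span $\mathcal E$, so $D_w=mD_v$ on $\mathcal E$. Enlarging the supports shows that $m$ does not depend on $\mathcal X,\mathcal Y$.

Fix one such $\Gamma$ and polarize the identity at $\Gamma$ and its translate by $(x_0,y_0)$. This gives

$$
\iint\cos(\langle t,x_0\rangle+\langle s,y_0\rangle)\,|\hat\Gamma|^2(w-mv)\,dt\,ds=0
$$

for all $x_0,y_0$. The function $|\hat\Gamma|^2(w-mv)$ is even, and it is integrable by (2.1), so it vanishes almost everywhere. Finally, $\hat\Gamma\ne0$ almost everywhere. $\square$

**Proof of Theorem 1.** Take $\theta$ and $v_k$ from Lemma 3. If $Q\in\Pi(P)$ and $D_\theta(Q)>D_\theta(P)$, then $D_{v_k}(Q)>D_{v_k}(P)$ for some $k$. By (3.1), $I(Q)\ge b_{v_k}(P)\ge B_w(P)$. This proves (i).

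For (ii), regard each $D_{w^g}$ as a quadratic form on the signed measures with zero marginals carried by the points $(x_i,y_j)$. Such forms lie in a space of dimension at most $n^4$. Let $\mathcal A$ be the set of permutations with $D_\theta(S^\pi)>D_\theta(S)$.

For large $k$, the form $D_{v_k}$ satisfies these finitely many strict inequalities. It lies in the closure of the convex cone generated by the $D_{w^g}$, so some member of the cone satisfies them too. By Carathéodory's theorem, that member is a positive combination of at most $n^4$ forms $D_{w^{g_j}}$. Each $\pi\in\mathcal A$ then has $D_w(g_jS^\pi)>D_w(g_jS)$ for some $j$. Thus $\mathrm{pv}_\theta(S)\le\sum_j\mathrm{pv}_w(g_jS)$.

If equality holds in (i) at all weak tables, then $b_w\ge B_w=b_\theta$ at all of them, and Lemma 5 gives (iii). $\square$

**Proof of Theorem 2.** Part (i) follows from $b_w\ge B_w$, Lemma 5 and Theorem 1.

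In part (ii), Lemma 5 gives $w^g=c(g)w$. The factor $c(g)=D_w(gP)/D_w(P)$ is positive and multiplicative, and it is continuous by (2.4). Hence $c(g)=r_1^\alpha r_2^\beta$ for some real $\alpha,\beta$.

It follows that $|t|^{p+\alpha}|s|^{q+\beta}w(t,s)$ is invariant almost everywhere under each $g$. Since $G$ is transitive on $\{t\ne0,\ s\ne0\}$, Fubini's theorem shows that this function is almost everywhere constant. Condition (2.1) forces $0<\alpha,\beta<2$. $\square$

## 4. Bounded range of units

The infimum defining $B_w$ includes arbitrarily extreme units. In practice the scales may be roughly known, and a weight could be designed for the relevant range. Let $G_L$ consist of the changes of units with $1/L\le r_1,r_2\le L$, and put

$$
B_w^L(P)=\inf_{g\in G_L}b_w(gP).
$$

**Theorem 3.** *(i) Let $\mu,\nu$ be finitely supported. Let $\kappa>0$ be such that every table with these margins and mutual information at most $\kappa$ has all cells positive. There is a constant $C=C(\mu,\nu,\kappa)$ with the following property. For every $w\in\mathcal W_0$ and $L\ge2$ there is a $\theta\in(0,2)^2$, depending only on $w$ and $L$, such that*

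$$
\frac{B_w^L(P)-b_\theta(P)}{I(P)}\le\frac C{\log L}
$$

*for all alternatives $P$ with margins $\mu,\nu$ and $I(P)\le\kappa$.*

*(ii) For all $p,q$ there are finitely supported $\mu,\nu$ and $c>0$ with the following property. For every sufficiently large $L$ there is a weight $w$ such that, for each $\theta\in(0,2)^2$,*

$$
\frac{B_w^L(P)-b_\theta(P)}{I(P)}\ge\frac c{\log L}
$$

*at some alternatives $P$ with margins $\mu,\nu$ and arbitrarily small $I(P)$.*

Write $T=\log L$. Part (i) requires a quantitative form of Lemma 3. The constants below may change from line to line.

**Lemma 6.** *For every $w\in\mathcal W_0$ and $L\ge2$ there are $\theta\in(0,2)^2$ and a radial mixture $v$ of $w$ over $G_L$ such that, for every $R>0$,*

$$
\sup_{|h|\le R}\bigl|\psi_v(e^{h_1},e^{h_2})-e^{\langle\theta,h\rangle}\bigr|\le\frac{C(p,q,R)}T.
$$

**Proof.** Take $\sigma^2=T/50$ and $H(h)=2|h|^2/T$. By (3.3), $\log F_\sigma$ is Lipschitz, so $\log F_\sigma-H$ attains its maximum at some $z$. Lemma 2 gives the required estimate for $v_{\sigma,z}$. It also gives $\theta=4z/T\in(0,2)^2$, so $z\in(0,T/2)^2$.

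Let $A$ be the event $\max_i|Z_i|>T/2$. Then

$$
v=E[w^{g(z)}1_{A^c}]/F_\sigma(z)
$$

is a radial mixture over $G_L$. It remains to bound the discarded part of the kernel.

The inequality $1-\cos u\le\min(2,u^2/2)\le3(1-e^{-u^2/2})$ gives $\varphi\le9F$. Since $F$ increases in each variable, $F_\sigma(z)\ge F(z)/4$. By (3.3), therefore,

$$
\frac{E[\varphi(z+h+Z)1_A]}{F_\sigma(z)}\le36\,e^{4R}\,E\bigl[e^{2Z_1^++2Z_2^+}1_A\bigr].
$$

We have $1_A\le e^{-T/4+(|Z_1|+|Z_2|)/2}$ and $E|N_i|^{-1/2}<\infty$. Hence the last expectation is at most

$$
e^{-T/4}\prod_{i=1}^2E\bigl(e^{5Z_i/2}+e^{-Z_i/2}\bigr)\le Ce^{-T/4+25\sigma^2/4}=Ce^{-T/8}.\qquad\square
$$

**Proof of Theorem 3(i).** Take $\theta$ and $v$ from Lemma 6. By (3.1), it suffices to bound $b_v(P)-b_\theta(P)$.

Write $I(\Gamma)$ for $I(\mu\otimes\nu+\Gamma)$. Let $\mathcal K$ be the compact convex set of $\Gamma\in\mathcal E$ with $\mu\otimes\nu+\Gamma\ge0$ and $I(\Gamma)\le\kappa$. On $\mathcal K$ the cells are bounded away from zero. Thus, while $r\Gamma\in\mathcal K$, the derivative

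$$
\frac{d^2}{dr^2}I(r\Gamma)=\sum_{x,y}\frac{\Gamma(x,y)^2}{\mu(x)\nu(y)+r\Gamma(x,y)}
$$

lies between $\chi(\Gamma)/C$ and $C\chi(\Gamma)$. The first derivative vanishes at $r=0$. Along each ray, $I$ therefore increases continuously and strictly from 0 to $\kappa$ within $\mathcal K$. Moreover, if $r\ge1$ and $r\Gamma\in\mathcal K$, then

$$
\chi(\Gamma)/C\le I(\Gamma)\le C\chi(\Gamma),\qquad I(r\Gamma)-I(\Gamma)\le C(r^2-1)I(\Gamma). \tag{4.1}
$$

By Lemma 6, (2.3) and (4.1),

$$
|D_v(\Gamma)-D_\theta(\Gamma)|\le CI(\Gamma)/T,\qquad\Gamma\in\mathcal K. \tag{4.2}
$$

Also $\lambda_\theta\ge1/C$ uniformly in $\theta$, because the value of $D_\theta$ at $(\delta_x-\delta_{x'})\otimes(\delta_y-\delta_{y'})$ is $4|x-x'|^\alpha|y-y'|^\beta$.

Recall that $b_v(P)\le I(P)\le\kappa$. There is nothing to prove if $b_v(P)\le b_\theta(P)$, so let $b_\theta(P)<u<b_v(P)$. Let $\Gamma$ maximize $D_\theta$ on $\{I\le u\}$, and call the maximum $M$. Then $I(\Gamma)=u$ and $M>D_\theta(P)$. The bound on $\lambda_\theta$ and (4.1) give $M\ge u/C$.

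Choose $r>1$ with $I(r\Gamma)=b_v(P)$. By (2.6), $D_v(r'\Gamma)\le D_v(P)$ for $0\le r'<r$, and by continuity this holds at $r'=r$. Now (4.2) yields

$$
r^2M\le D_\theta(P)+CI(P)/T\le M+CI(P)/T.
$$

By (4.1),

$$
b_v(P)-u\le C(r^2-1)u\le C(r^2-1)M\le CI(P)/T.
$$

Let $u$ decrease to $b_\theta(P)$. $\square$

**Proof of Theorem 3(ii).** Let $\mu$ put masses $(1-\eta)/2$, $(1-\eta)/2$, $\eta$ at the points $0,2,3$ of a coordinate axis. Let $\nu$ be uniform on the points $0,1$ of a coordinate axis. For $0.1\le a\le0.9$ put

$$
\Delta_a=(a,1-a,-1)\otimes(1,-1).
$$

For a radial weight $v$, set $x=\psi_v(1,1)/\psi_v(2,1)$ and $y=\psi_v(3,1)/\psi_v(2,1)$. Formulas (2.3) and (3.6) give

$$
e_v(\Delta_a)=\frac{4\Phi_a(x,y)}{\chi(\Delta_a)},\qquad
\Phi_a(x,y)=\frac{(1-a)x+ay-a(1-a)}{\Lambda_\eta(x,y)},
$$

where $\Lambda_\eta(x,y)$ is the largest eigenvalue of

$$
-\frac12\,\Sigma_\mu\begin{pmatrix}0&1&y\\1&0&x\\y&x&0\end{pmatrix}.
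$$

At $\eta=0$ the eigenvalues are $1/4,0,0$ for all $x,y$. The largest is simple, so the implicit function theorem shows that $\Lambda_\eta\to1/4$ in $C^2$ on $\mathcal R=[1/4,1]\times[1,9/4]$ as $\eta\to0$.

The power weights lie on the curve $\gamma(\alpha)=((1/2)^\alpha,(3/2)^\alpha)$, $0\le\alpha\le2$, which is contained in $\mathcal R$. At $\eta=0$, direct differentiation gives three facts:

- Both partial derivatives of $\Phi_a$ have a positive lower bound on $\mathcal R$, uniformly in $a$.
- The second derivative of $\Phi_a\circ\gamma$ has a positive lower bound on $[0,2]$, uniformly in $a$.
- The first derivative of $\Phi_a\circ\gamma$ is negative on $[0,2]$ for $a=0.1$ and positive there for $a=0.9$.

Fix $\eta>0$ so small that these facts remain true. Given $\theta=(\alpha_0,\beta_0)$, the intermediate value theorem provides an $a$ for which $\alpha_0$ is a critical point of $\Phi_a\circ\gamma$. By convexity it is the minimizer.

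Now take the weight

$$
w=\int_{1/2}^{3/2}w_{(\alpha,1)}\,e^{-2T(\alpha-1)^2}\,d\alpha,
$$

which does not depend on $\theta$. For $g\in G_L$, the point $(x,y)$ belonging to $w^g$ is $E\gamma(V)$, where $V$ has density proportional to $(2r_1)^\alpha e^{-2T(\alpha-1)^2}$ on $[1/2,3/2]$. This is a normal law with mean $1+\log(2r_1)/(4T)$ and variance $1/(4T)$, conditioned on that interval.

For large $T$ the normal mean lies in $[0.7,1.3]$, and so $\operatorname{Var}V\ge1/(8T)$, uniformly in $g\in G_L$. Both coordinates of $\gamma$ have second derivatives bounded below by a positive constant. Each coordinate of $E\gamma(V)$ therefore exceeds that of $\gamma(EV)$ by at least $c/T$. Hence

$$
\Phi_a(E\gamma(V))\ge\Phi_a(\gamma(EV))+c/T\ge\Phi_a(\gamma(\alpha_0))+c/T.
$$

Since $\chi(\Delta_a)$ is bounded in $a$, we obtain $e_{w^g}(\Delta_a)\ge e_\theta(\Delta_a)+c/T$ for all $g\in G_L$, with $c$ independent of $\theta$ and $L$. The convergence in Lemma 4 is uniform in the weight. The assertion thus holds, with $c/2$ in place of $c$, at $P=\mu\otimes\nu+\varepsilon\Delta_a$ for all small $\varepsilon>0$. $\square$

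## 5. Summary

We have compared fixed weights by the slope that their permutation tests guarantee under changes of units, at alternatives with finite second moments. Among the weights satisfying (2.2) for some $\delta>0$, the power weights form the minimal complete class. Among those satisfying (2.2) for all $\delta<1$, classical distance covariance is uniformly best. Under (2.1) alone, invariance of the slope already forces a power weight. If the units are known within a factor $L$, then for weakly dependent tables with given margins any weight can be replaced by one power weight at a cost in guaranteed efficiency of $O(1/\log L)$. For suitable margins this order is attained.
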